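# Symmetry breaking without tuning: large random rings of identical bistable populations of quadratic integrate-and-fire neurons can approximate every flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the macroscopic equations of $M$ identical populations of quadratic integrate-and-fire neurons with finite-width synaptic pulses, coupled through an undirected, unweighted, regular graph. We assume that a stable symmetric steady state coexists with a stable oscillation of a single population, whose phase interaction function is nondegenerate. These assumptions are verified on open sets of parameters with a large synaptic threshold, for both excitatory and inhibitory coupling. Fix such parameters and any sequence of sparse pseudorandom graphs, for example rings with random connection distances of density $1/\log M$. We prove that every smooth vector field, on a torus of any dimension, then governs the phase lags in an attracting chimera-like state of all sufficiently large networks, up to a time rescaling and an arbitrarily small $C^1$ error. Neither the parameters nor the graphs depend on the vector field, which is selected by the initial condition. The proof includes a classification: identical phase oscillators on undirected graphs can approximate every flow if and only if the derivative of their interaction function is neither even nor odd.

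## I. Introduction

A network of equivalent units can settle into a state in which the units play different roles. Chimera states are the best known example. Kuramoto and Battogtokh [1] found them on a nonlocally coupled ring, and Abrams et al. [2] gave a solvable version with two populations.

For quadratic integrate-and-fire (QIF) neurons, such states can be studied with the exact firing-rate equations of Montbrió, Pazó and Roxin [3]. Ratas and Pyragas showed that pulses of finite width allow one population to oscillate, and to be bistable between rest and oscillation [4]. For two identical populations they found numerically antiphase, quasiperiodic, chaotic and chimera-like states [5], even with purely excitatory coupling. Classical first-order rate models behave very differently, since symmetric coupling gives them a Lyapunov function [6]. Ref. [5] proposes its equations for large-scale brain modeling. This raises the question of what symmetry breaking can produce when there are many identical populations, still with only two coupling constants.

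Prescribed dynamics has been realized in parabolic equations [7], in recurrent neural networks [8], in coupled cell systems for heteroclinic networks [9], and numerically in trained oscillator reservoirs [10]. In these constructions the system is designed after the target is given. Chaos has also been obtained for weak chimeras with suitable coupling functions [11] and for weakly interacting localized oscillations [12]. Individual systems that approximate all dynamics are known among generic maps in Newhouse domains [13], but that result does not identify them in a given physical model.

Here the model is fixed first and the target is chosen afterwards. We take parameters satisfying a bistability and a nondegeneracy assumption, and a sequence of sparse pseudorandom graphs. The graphs can be rings, so that all populations are equivalent. We prove that one sufficiently large network then contains attracting states approximating all vector fields of bounded dimension and bounded $C^2$ norm. In each state some populations oscillate and the others are quenched, and the target governs the slow phase lags of the oscillating ones.

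The set of oscillating populations acts as a circuit stored in the state of the network. Storing patterns in weakly coupled bistable units goes back to MacKay and Sepulchre [14]. We also use the observation that phase locking can direct the flow of information [15].

Section II describes the model. Section III states and verifies the assumptions. Section IV contains the main theorem and its proof, and Sec. V discusses its scope.

## II. The model

Let $A$ be the adjacency matrix of a simple undirected $d$-regular graph with $M$ vertices. Each vertex $k$ carries $N$ neurons,

$$\dot V_{j,k}=V_{j,k}^2+\eta_j+V_{th}\Big[J_{in}S_k+\frac{J_{ex}}d\sum_lA_{kl}S_l\Big].$$

Potentials are reset from $+\infty$ to $-\infty$, and $S_k$ is the fraction of population $k$ above the threshold $V_{th}>0$. The $\eta_j$ have a Lorentzian distribution with center $\bar\eta$ and half-width $\Delta>0$.

### A. Thermodynamic limit

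For $N\to\infty$, the Lorentzian ansatz [3–5] gives closed equations for the firing rates $r_k>0$ and mean potentials $v_k$. With $z_k=v_k+i\pi r_k$ they read

$$\dot z_k=z_k^2+\bar\eta+i\Delta+V_{th}\Big[J_{in}S(z_k)+\frac{J_{ex}}d\sum_lA_{kl}S(z_l)\Big],\tag{1}$$

$$S(z)=\frac12-\frac1\pi\arctan\frac{V_{th}-v}{\pi r}.$$

A single edge gives the model of Ref. [5]. Our results on neural populations concern Eq. (1).

### B. Coupling graphs

Put $p=d/M$, and let $\lambda$ be the norm of $A$ on vectors with zero sum. We call a sequence of regular graphs with $M\to\infty$ *sparse pseudorandom* if

$$p\to0,\qquad \lambda/d=o(p^k)\quad\text{for every }k.\tag{2}$$

Since $\lambda\ge1$, this implies $d\to\infty$. Two families of rings satisfy (2).

*Random rings.* Select each distance $1\le l<M/2$ independently with probability $1/\log M$, and connect all pairs in $\mathbb Z_M$ at a selected distance. The eigenvalues are $2\sum_l\xi_l\cos(2\pi jl/M)$, where $\xi_l$ indicates selection. By Hoeffding's inequality, each deviates from its mean by more than $M^{2/3}$ with probability at most $2e^{-M^{1/3}}$. The means are bounded for $j\ne0$. By the Borel–Cantelli lemma, (2) holds almost surely.

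*Explicit rings.* Take primes $M\equiv1\pmod{2\ell}$ with $\ell\to\infty$ and $\ell\le\log M$. Connect two sites if their difference is a nonzero $\ell$th power modulo $M$. Then $d=(M-1)/\ell$, and Gauss sums give $\lambda\le\sqrt M$.

We need a version of a standard embedding lemma [16].

**Lemma 1.** *Assume (2), and let $G$ be any finite graph. For large $M$, the network contains an induced copy of $G$ in which any two vertices have at most $3pd/2$ common neighbors in the network.*

*Proof.* Every vertex set $W$ satisfies $\|A\mathbf 1_W-p|W|\mathbf 1\|^2\le\lambda^2|W|$. Call a vertex typical for $W$ if it has between $p|W|/2$ and $3p|W|/2$ neighbors in $W$. At most $4\lambda^2/(p^2|W|)$ vertices are not typical. If $|W|\ge(p/2)^{|G|}M$, this number is $o(p^kM)$ for every $k$.

Place the vertices of $G$ one at a time. For each unplaced vertex, keep the set of sites that have the correct adjacency to the sites already chosen. Choose the next site from its candidate set so that it is new, typical for the other candidate sets, and typical for the neighborhoods of the earlier sites. Each step retains at least a fraction $p/2$ of every candidate set, so the choice is always possible. ∎

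## III. Symmetric solutions and their stability

Let $z_k\equiv z_*$ be a symmetric steady state. Define

$$f(z)=z^2+\bar\eta+i\Delta+V_{th}[J_{in}S(z)+J_{ex}S(z_*)],\qquad s(z)=J_{ex}V_{th}[S(z)-S(z_*)].$$

Then $f(z_*)=s(z_*)=0$, and Eq. (1) becomes

$$\dot z_k=f(z_k)+\frac1d\sum_lA_{kl}\,s(z_l).\tag{3}$$

Identify $\mathbb C$ with $\mathbb R^2$, and put $B=Df(z_*)$ and $C=Ds(z_*)$. We assume bistability:

**(A1)** All eigenvalues of $B$ and of $B+C$ have negative real parts.

**(A2)** The planar system $\dot z=f(z)$ has a hyperbolic stable limit cycle $\gamma(\omega t)$, where $\gamma$ has minimal period $2\pi$.

The linearization at the symmetric state splits into the longitudinal block $B+C$ and transverse blocks $B+O(\lambda/d)$. Under (A1) and (2), this state is therefore stable for large $M$.

Let $\Theta$ be the asymptotic phase of the cycle and put $Z=\partial\Theta/\partial v$. With angle brackets denoting the mean over a circle, the phase interaction function [17] is

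$$H(\psi)=\big\langle Z(\gamma(\theta))\,s(\gamma(\theta+\psi))\big\rangle_\theta .$$

Our nondegeneracy assumption is:

**(A3)** The function $H'$ is neither even nor odd.

**Proposition 1.** *Fix a ratio $g=J_{ex}/J_{in}\neq0$ of either sign. If $V_{th}/\sqrt\Delta$ is sufficiently large, there are $\bar\eta$ and $J_{in}>0$ for which (A1)–(A3) hold and the first Fourier coefficient of $H$ is nonzero. These properties persist under small changes of all five parameters.*

*Proof.* The equations are invariant under multiplying $z,V_{th},J_{in},J_{ex}$ by $L>0$, multiplying $\bar\eta,\Delta$ by $L^2$, and dividing time by $L$. We may therefore take $V_{th}=1/\varepsilon$, $J_{in}=3\pi/2$ and $\Delta=\varepsilon D$, provided $\varepsilon^3D$ equals the given value of $\Delta/V_{th}^2$. With $y=\pi r$ and $v<V_{th}$, the system $\dot z=f(z)$ is

$$\dot v=v^2-y^2+\eta+I,\qquad \dot y=\varepsilon D+2vy,$$

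$$I=\frac3{2\varepsilon}\arctan\frac{\varepsilon y}{1-\varepsilon v}=\frac32y(1+\varepsilon v)+O(\varepsilon^2).$$

It is analytic at $\varepsilon=0$, and $s=g[I-I(z_*)]$. We treat $\eta$ as free and recover $\bar\eta=\eta-gI(z_*)$ at the end. Choose $\eta=-1/2+O(\varepsilon^2)$ so that $(v,y)=(-\varepsilon D/2,1)$ is an equilibrium.

If $\nabla I$ is multiplied by $1+\tau$ in the Jacobian, the resulting matrix has

$$\operatorname{tr}=4v+(1+\tau)I_v,\qquad \det=4v^2+4y^2+(1+\tau)(2vI_v-2yI_y).\tag{4}$$

*The steady state.* At $\varepsilon=0$ there is another equilibrium, $(-1/\sqrt2,0)$, with the double eigenvalue $-\sqrt2$. It continues to an equilibrium $z_*$ with $y=-\varepsilon D/(2v)>0$. There $y$ and $I_v$ tend to zero with $\varepsilon$. Hence (4), with $\tau=0$ and $\tau=g$, gives (A1).

*The cycle.* At the equilibrium with $y=1$, the trace is $\varepsilon[3/2-2D+O(\varepsilon^2)]$ and the determinant is $1+O(\varepsilon^2)$. A Hopf bifurcation occurs at $D=D_H(\varepsilon)=3/4+O(\varepsilon^2)$. Write its normal form as

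$$\dot w=i\omega w+(c_R+ic_I)|w|^2w+\cdots,$$

with coefficients analytic in $\varepsilon$.

At $\varepsilon=0$, the variable $u=y^{-1/2}=1+\xi$ satisfies $\ddot u=u/2-3/(2u)+u^{-3}$, that is,

$$\ddot\xi+\xi-\tfrac92\xi^2+\tfrac{17}2\xi^3+O(\xi^4)=0.$$

Normalize $|w|$ to be, to leading order, the amplitude $a$ of $\xi$. The frequency shift of an anharmonic oscillator [18] gives

$$c_I=\tfrac38\cdot\tfrac{17}2-\tfrac5{12}\cdot\tfrac{81}4+O(\varepsilon)=-\tfrac{21}4+O(\varepsilon).$$

The unperturbed flow preserves the area $du\,d\dot u=\frac12y^{-2}dv\,dy$. At $D=D_H$, the divergence with respect to this area is, to first order in $\varepsilon$,

$$\tfrac32\varepsilon(y-y^{-1})=\tfrac32\varepsilon[-4\xi+2\xi^2+O(\xi^3)].$$

The leading time averages of $\xi^2$ and $\xi$ on an unperturbed orbit are $a^2/2$ and $9a^2/4$. Their averages over the enclosed disc are $a^2/4$ and $9a^2/8$. The enclosed area therefore changes at the mean relative rate $-6\varepsilon a^2$, to leading order. Since this area is proportional to $a^2$, we get $c_R=-3\varepsilon+O(\varepsilon^2)$. The bifurcation is supercritical, and (A2) holds for $D$ slightly below $D_H$.

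*The interaction function.* Fix a small $\varepsilon$ and approach the Hopf point. On the cycle, the normal form gives [17]

$$d\Theta=\operatorname{Im}[(1-ic_I/c_R)\,dw/w]+o(|dw|/|w|).$$

Let $\iota w+\bar\iota\bar w$ be the linear part of $I$, and put $\mu=\iota\,\partial w/\partial v$ at the equilibrium. The constant part of $s$ affects only the mean of $H$. The first harmonic of $H$ therefore tends to

$$g\operatorname{Im}\big[(1-ic_I/c_R)\,\mu\,e^{i\psi}\big].$$

By first-order perturbation theory, $\mu$ is the derivative of the eigenvalue $i\omega$ with respect to $\tau$ in (4). Thus $\mu=\frac34\varepsilon-\frac32i+O(\varepsilon^2)$, and the limiting harmonic is

$$-g\Big[\Big(\frac{21}{8\varepsilon}+O(1)\Big)\sin\psi+\Big(\frac{45}{16}+O(\varepsilon)\Big)\cos\psi\Big].$$

Both coefficients are nonzero, which proves (A3).

Finally, $\varepsilon^3D_H(\varepsilon)$ is increasing for small $\varepsilon$. Solve $\varepsilon_0^3D_H(\varepsilon_0)=\Delta/V_{th}^2$, and take $\varepsilon$ slightly above $\varepsilon_0$ with $\varepsilon^3D$ fixed. Then $D$ is slightly below $D_H$. All the conditions obtained are open. ∎

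Assumption (A3) is not confined to small cycles. The product of the sine and cosine coefficients in the first harmonic of $H/J_{ex}$ is analytic in the parameters. It is therefore nonzero on an open dense subset of full measure of the connected family of hyperbolic stable cycles containing those found above.

## IV. Non-symmetric solutions

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbf 1=(1,\dots,1)$. Given a vector field $X$ on $\mathbb T^n$ and an integer $q\ge1$, define a field on $\mathbb T^{n+1}$ by

$$\hat X(\Phi_0,\dots,\Phi_n)=q^{-1}\big(0,X(x)\big),\qquad x_i=q(\Phi_i-\Phi_0).$$

Under $\hat X$, the scaled phase lags obey $\dot x=X(x)$.

A compact invariant $C^1$ manifold is *normally attracting* (NA) if there are rates $\alpha>\alpha'\ge0$ with the following property. For $t\geq 0$, the linearized flow is $O(e^{-\alpha t})$ on the normal bundle, and its inverse is $O(e^{\alpha't})$ on the tangent bundle.

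**Theorem 1.** *Fix parameters satisfying (A1)–(A3) and graphs satisfying (2). Let $q\geq1$ be such that the $q$th Fourier coefficient of $H$ is nonzero. For every $n\ge1$ and $K,\delta>0$ there are $M_0,m_0$ with the following property. If $M\ge M_0$, then for every vector field $X$ on $\mathbb T^n$ with $\|X\|_{C^2}\le K$, Eq. (1) has an NA invariant torus with coordinates $\Phi\in\mathbb T^{n+1}$ on which:*

1. *The motion is*
$$\dot\Phi=\Omega\mathbf 1+\kappa\big[\hat X(\Phi)+\rho(\Phi)\big],\qquad\|\rho\|_{C^1}<\delta,$$
*with constants $\Omega=\omega+O(1/d)$ and $0<\kappa=O(1/d)$.*
2. *A set of at most $m_0$ active populations stays within $\delta$ of the cycle $\gamma$. All other populations stay within $\delta$ of $z_*$.*
3. *There are active populations $k_0,\dots,k_n$ with $|z_{k_i}-\gamma(\Phi_i)|<\delta$.*

For the parameters of Proposition 1 we can take $q=1$.

We use two facts about NA manifolds.

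**Persistence** [19]. An NA manifold of a $C^1$ flow or diffeomorphism has a neighborhood $U$ in which every sufficiently $C^1$-close system has an NA manifold. This manifold attracts $U$, contains every invariant subset of $U$, and converges in $C^1$ to the original one as the perturbation vanishes. Existence, normal attraction and $C^1$ convergence also hold for smooth compact NA manifolds of flows in a Banach space [20].

**Nesting.** If $\mathcal T_2$ is NA within an NA manifold $\mathcal T_1$, then it is NA in the whole space. Indeed, its normal linearized flow is block triangular, so it decays at any rate below $\min(\alpha_1,\alpha_2)$. Its tangential rate is at most $\min(\alpha_1',\alpha_2')$, which is smaller.

### A. Reduction to phase equations

For a simple undirected graph $G$ with $m$ vertices, consider the field

$$Y^G_j(\theta)=\sum_{i\sim j}H(\theta_i-\theta_j),\qquad\theta\in\mathbb T^m.\tag{5}$$

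Each active population has about $d$ quenched neighbors. Their combined response is of the same order as the direct coupling, so it cannot be discarded. The next lemma shows that, at this order, it only shifts the common frequency.

**Lemma 2.** *Assume (A1), (A2) and (2), and fix $G$. For large $M$, Eq. (1) has an NA $m$-torus with coordinates $\vartheta$ in which*

$$\dot\vartheta=(\omega+h/d)\mathbf 1+d^{-1}\big[Y^G(\vartheta)+o(1)\big].\tag{6}$$

*Here $h$ is a constant and the error is measured in $C^1$. On this torus, $z_j=\gamma(\vartheta_j)+o(1)$ for $m$ populations, and $z_k=z_*+O(d^{-1/2})$ uniformly for the rest.*

*Proof.* Number the vertices of the copy of $G$ from Lemma 1 as $1,\dots,m$. On the other sites write $z_k=z_*+d^{-1/2}\beta_k$, and give $\beta$ the Euclidean norm. On these sites let $P$ be the submatrix of $A/d$, let $u_0$ be the constant unit vector, and put $u_j=d^{-1/2}(A_{kj})_k$.

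Define $f_d(\beta)=d^{1/2}f(z_*+d^{-1/2}\beta)$ componentwise, and define $s_d$ in the same way. Equation (3) is exactly

$$\dot z_j=f(z_j)+\frac1d\Big[\sum_{i\le m}A_{ji}s(z_i)+u_j\cdot s_d(\beta)\Big],$$

$$\dot\beta=f_d(\beta)+Ps_d(\beta)+\sum_{j=1}^mu_j\,s(z_j).\tag{7}$$

On bounded sets, $f_d(\beta)=B\beta+O(d^{-1/2})$ and $s_d(\beta)=C\beta+O(d^{-1/2})$ in $C^1$. The constants do not depend on $M$, because $\max_k|\beta_k|\le\|\beta\|$. Moreover,

$$\|P-u_0u_0^{\mathsf T}\|\le\lambda/d+m/M\to0.$$

For distinct $i,j\ge1$ we have $\|u_j\|\to1$, $u_i\cdot u_j\le3p/2$ and $u_0\cdot u_j=O(\sqrt p)$. Thus $u_0,\dots,u_m$ are asymptotically orthonormal.

By Gram–Schmidt, embed $\mathbb R^{M-m}$ isometrically in $\ell^2$ so that $u_j\to e_j$, the fixed basis vectors. Extend (7) by letting the component of $\beta$ orthogonal to the image obey $\dot\beta^\perp=B\beta^\perp$. All systems now act on one Hilbert space. For bounded $\beta$ and $z_j$ near the cycle, they converge in $C^1$ to

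$$\dot z_j=f(z_j),\qquad\dot\beta=B\beta+e_0\,C(e_0\cdot\beta)+\sum_{j=1}^me_j\,s(z_j).\tag{8}$$

By (A1), the linear flow in $\beta$ contracts exponentially. Let $\zeta$ be the periodic solution of $\omega\zeta'=B\zeta+s(\gamma)$. Then (8) has the invariant torus

$$z_j=\gamma(\theta_j),\qquad\beta=\sum_je_j\zeta(\theta_j).$$

It is NA, since (8) is triangular and the motion on the torus is a rotation. It persists for large $M$. The perturbed torus is compact and invariant, so $\beta^\perp=0$ on it, and it belongs to the original network.

Use $\theta_j=\Theta(z_j)$ as coordinates on it. Since $D\Theta\,f=\omega$ near the cycle, Eq. (7) gives $\dot\theta=\omega\mathbf 1+d^{-1}[F(\theta)+o(1)]$ in $C^1$, where

$$F_j=Z(\gamma(\theta_j))\Big[\sum_{i\sim j}s(\gamma(\theta_i))+Ds(z_*)\zeta(\theta_j)\Big].$$

The average of $F$ over the shifts $\theta\mapsto\theta+t\mathbf 1$ is $\bar F=Y^G+h\mathbf 1$, with $h$ independent of $j$. The smooth function

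$$\chi(\theta)=\frac1{2\pi\omega}\int_0^{2\pi}t\,(F-\bar F)(\theta+t\mathbf 1)\,dt$$

satisfies $\omega D\chi\,\mathbf 1=F-\bar F$. The substitution $\vartheta=\theta-\chi(\theta)/d$ gives (6). ∎

### B. Dynamics of the phase equations

In this subsection $H$ is any smooth periodic function. All fields on tori of phases commute with the shifts.

We say that a field $Y$ *$\delta$-simulates* a field $Y'$ on $\mathbb T^k$ if it has a shift-invariant NA torus $\mathcal T$ and a smooth map $\Psi$ from a neighborhood of $\mathcal T$ to $\mathbb T^k$, commuting with shifts, such that:

- $\Psi|_{\mathcal T}$ is a diffeomorphism, at uniform distance less than $\delta$ from the projection onto some $k$ coordinates;
- it carries $Y|_{\mathcal T}$ to $\Omega\mathbf 1+\kappa(Y'+\rho)$, with constants $\Omega$ and $\kappa>0$, and with $\|\rho\|_{C^1}<\delta$.

A class *simulates* $Y'$ if, for each $\delta>0$, one of its members $\delta$-simulates $Y'$.

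Simulation is transitive. To see this, apply persistence inside the outer torus, use nesting, and compose the maps $\Psi$. The persistent torus is shift-invariant by uniqueness. The term $\Omega\mathbf 1$ only composes the flow with shifts and changes no rates.

**Theorem 2.** *The following are equivalent:*

*(a) $H'$ is neither even nor odd.*

*(b) For some $q\geq1$, the fields (5), with $G$ ranging over simple undirected graphs, simulate $\hat X$ for every $n$ and every $C^1$ field $X$ on $\mathbb T^n$.*

*When (a) holds, any $q\ge1$ with a nonzero Fourier coefficient of $H$ can be used.*

*Proof that (b) implies (a).* If $H'$ is odd, the divergence $-\sum_j\sum_{i\sim j}H'(\theta_i-\theta_j)$ vanishes. Simulating $X=-\sin x$ would produce an asymptotically stable circle in a torus of dimension at least two. This contradicts volume preservation.

If $H'$ is even, then $H=H(0)+U'$ with $U$ even and periodic. Up to a multiple of $\mathbf 1$, the lift of (5) to $\mathbb R^m$ is minus the gradient of the shift-invariant function

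$$\sum_{\text{edges }ij}U(\theta_i-\theta_j)-H(0)\sum_j\big(\deg j-\overline{\deg}\big)\theta_j,$$

where $\overline{\deg}$ is the mean degree. The lifted phase differences therefore cannot be periodic and nonconstant. This excludes simulating a field with a hyperbolic limit cycle inside a small disc. For odd and even coupling functions, see also Ref. [21].

*Proof that (a) implies (b).* We use the following form of slow reduction. Suppose a smooth field $Y_0$ equals $\Omega\mathbf 1$ on a smooth shift-invariant torus $\mathcal T_0$ that is a graph over some of the coordinates. Suppose also that all normal eigenvalues have negative real parts. The asymptotic phase map $\Psi$ is then smooth [19] and satisfies $D\Psi\,Y_0=\Omega\mathbf 1$. By persistence,

$$\{Y_0+\epsilon Y_1\}_{\epsilon\downarrow0}\quad\text{simulates}\quad D\Psi\,Y_1|_{\mathcal T_0}.\tag{9}$$

On $\mathcal T_0$, the rows of $D\Psi$ are normalized left null vectors of $DY_0$.

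Let $\mathcal D$ be the class of directed networks

$$\dot\varphi_a=\omega_a+\sum_{b\ne a}\big\langle w_{ab}(\sigma)H(\varphi_b-\varphi_a+\sigma)\big\rangle_\sigma,\tag{10}$$

with arbitrary frequencies $\omega_a$ and real trigonometric polynomials $w_{ab}$. Let $\mathcal R\subset\mathcal D$ consist of the reciprocal networks, for which $w_{ba}(\sigma)=w_{ab}(-\sigma)$.

**Step 1: graphs simulate every member of $\mathcal R$.** Adding constants to the kernels only changes the frequencies, so we may assume $w_{ab}>0$.

Take a large prime $Q$ and put $\sigma_j=2\pi j/Q$. The function $H'(\sigma)+H'(-\sigma)$ has mean zero and is not identically zero. The function $H(\sigma)+H(-\sigma)$ is nonconstant. Hence there are $j_1\ne0$ and $j_2\notin\{0,\pm j_1\}$ with

$$\Lambda=H'(\sigma_{j_1})+H'(-\sigma_{j_1})>0,\qquad E=H(\sigma_{j_2})+H(-\sigma_{j_2})\ne0.$$

Represent oscillator $a$ by groups $U_{a,j}$, $j\in\mathbb Z_Q$, of $L$ vertices each. Insert:

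- all edges between $U_{a,j}$ and $U_{a,j\pm j_1}$;
- a $W_a$-regular bipartite graph between $U_{a,0}$ and $U_{a,j_2}$;
- a $W_{abj}$-regular bipartite graph between $U_{a,0}$ and $U_{b,j}$, for $a<b$.

The nonnegative integers $W_a,W_{abj}$ stay fixed as $L\to\infty$. The resulting graph is simple.

States that are constant on each group form an invariant subtorus, whose dimension does not depend on $L$. On it, (5) equals $L(Y_0+L^{-1}Y_1)$, where $Y_0$ comes from the first family of edges.

The field $Y_0$ has the locked states $\theta_{a,j}=\varphi_a+\sigma_j$, all with the same frequency. For each $a$ its linearization is circulant, and the real parts of the eigenvalues are

$$-\Lambda[1-\cos(k\sigma_{j_1})],\qquad k\in\mathbb Z_Q.$$

They are negative for $k\ne0$, because $Q$ is prime. The left null vector is $\mathbf 1/Q$. The reduced field in (9) is therefore

$$\dot\varphi_a=\frac1Q\Big[W_aE+\sum_{b>a,\,j}W_{abj}H(\varphi_b-\varphi_a+\sigma_j)+\sum_{b<a,\,j}W_{baj}H(\varphi_b-\varphi_a-\sigma_j)\Big].$$

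Choose $c$ such that $(\omega_a+c)/E>0$ for all $a$, and set

$$W_a=\lfloor RQ(\omega_a+c)/E\rfloor,\qquad W_{abj}=\lfloor Rw_{ab}(\sigma_j)\rfloor.$$

After division by $R$ and subtraction of $c\mathbf 1$, the reduced field is a Riemann sum for (10), up to $O(1/R)$ in $C^1$. We take first $Q$, then $R$, and then $L$ large.

It remains to check perturbations with zero sum in every group. By regularity of the bipartite graphs, they form an invariant subspace of the variational equation. The complete bipartite blocks annihilate them. Along the slow torus, the Jacobian acts on them as a diagonal operator with entries $-L(\Lambda+o(1))$, plus an operator bounded independently of $L$. Tangential rates are $O(1)$, so the slow torus is NA in the full phase space. We extend $\Psi$ by reading one vertex from each group.

**Step 2: $\mathcal R$ simulates every member of $\mathcal D$.** By (a), the functions $H'(\sigma)$ and $H'(-\sigma)$ are linearly independent. Choose a real trigonometric polynomial $w$ with

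$$\langle w(\sigma)H'(\sigma)\rangle=0,\qquad\langle w(\sigma)H'(-\sigma)\rangle=1.$$

Replace each oscillator by a pair $a,a^*$, coupled reciprocally with $w_{aa^*}=w$. Choose their frequencies so that the states $\varphi_a=\varphi_{a^*}$ are equilibria. With $\psi=\varphi_{a^*}-\varphi_a$, the pair obeys

$$\dot\varphi_a=O(\psi^2),\qquad\dot\varphi_{a^*}=-\psi+O(\psi^2).$$

Its left null vector is $(1,0)$. Both members carry the phase of the pair, but to first order this phase responds only to inputs at $a$.

Now add $\epsilon\omega_a$ to the frequency of $a$, and couple $a$ reciprocally to $b^*$ with $w_{ab^*}=\epsilon w_{ab}$. The reaction on $b^*$ drops out of (9). The reduced field is exactly (10), with no reciprocity constraint.

**Step 3: $\mathcal D$ simulates $\hat X$.** Since the $q$th Fourier coefficient of $H$ is nonzero, a coupling term in (10) can be any function $\operatorname{Im}[k\,e^{iq(\varphi_b-\varphi_a)}]$ with $k\in\mathbb C$. We use a fast hidden layer, as in the realization theorems for neural networks [8].

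Start with stationary oscillators $\Phi_0,\dots,\Phi_n$. For each $c$ in a finite subset of $\{c\in\mathbb C^n:\sum|c_j|<1\}$, add an oscillator

$$\dot\phi_c=\operatorname{Im}\Big[\Big(e^{iq\Phi_0}+\sum_{j=1}^nc_je^{iq\Phi_j}\Big)e^{-iq\phi_c}\Big].$$

Put $T_c(x)=1+\sum_jc_je^{ix_j}$, which has positive real part. The equations $\phi_c=\Phi_0+q^{-1}\arg T_c(x)$ define a torus of equilibria with normal eigenvalues $-q|T_c|<0$.

Add weak directed couplings from the $\phi_c$ to $\Phi_1,\dots,\Phi_n$. By (9), we can simulate

$$\dot\Phi_0=0,\qquad\dot\Phi_j=\operatorname{Im}\Big[e^{-ix_j}\sum_ck_{jc}\frac{T_c(x)}{|T_c(x)|}\Big]$$

with arbitrary complex $k_{jc}$.

Consider the closed complex span, in $C^1(\mathbb T^n)$, of all the functions $T_c/|T_c|=T_c^{1/2}\overline{T_c}^{\,-1/2}$. It contains their derivatives $\partial_c^{\mathbf a}\partial_{\bar c}^{\mathbf b}$ at $c=0$. These are nonzero multiples of $e^{i(\mathbf a-\mathbf b)\cdot x}$, because no binomial coefficient of $\pm1/2$ vanishes. The span is therefore all of $C^1(\mathbb T^n)$.

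Choose the $j$th sum to approximate $iq^{-1}e^{ix_j}X_j(x)$. The reduced field then approximates $\hat X$. Transitivity completes the proof. ∎

### C. Proof of Theorem 1

The ball $\|X\|_{C^2}\le K$ is precompact in $C^1$. It thus suffices to treat finitely many fields with a smaller $\delta$, and hence to treat one field.

By Theorem 2, choose $G$ such that $Y^G$ simulates $\hat X$ with sufficient accuracy, on a torus $\mathcal T$ with a map $\Psi$. Apply Lemma 2 to $G$. In the slow time $\tau=t/d$, Eq. (6) reads

$$\frac{d\vartheta}{d\tau}=\Omega_M\mathbf 1+Y^G(\vartheta)+o(1),\qquad\Omega_M=\omega d+h\to\infty.$$

Choose $\tau_M\to1$ with $\Omega_M\tau_M\in2\pi\mathbb Z$. Passing to the frame that rotates with $\Omega_M\mathbf 1$ shows that the time-$\tau_M$ map converges in $C^1$ to the time-one map of $Y^G$. By persistence, it has an NA torus $\mathcal T_M$ that converges to $\mathcal T$ in $C^1$ and contains every invariant subset of a fixed neighborhood $U$.

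For $0\le\tau\le\tau_M$, the time-$\tau$ image of $\mathcal T_M$ is also invariant under the time-$\tau_M$ map. For large $M$ it lies in $U$, since $\mathcal T$ is invariant under both $Y^G$ and the shifts. This image is therefore contained in $\mathcal T_M$. So $\mathcal T_M$ is invariant and NA for the flow, and by nesting it is NA for Eq. (1).

Use $\Phi=\Psi(\vartheta)$ as coordinates on $\mathcal T_M$. Since $D\Psi\,\mathbf 1=\mathbf 1$, the fast rotation contributes only a constant. The $C^1$ convergence then gives statement 1. Statement 2 follows from Lemma 2. Statement 3 follows from Lemma 2 and the closeness of $\Psi$ to a coordinate projection. ∎

**Corollary.** *Assume (A1)–(A3) and (2). For every integer $u\geq1$ and all sufficiently large $M$, the stable symmetric steady state coexists with an attracting set on which every ergodic invariant measure has at least $u$ positive Lyapunov exponents.*

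*Proof.* Embed in $\mathbb T^n$, for large $n$, the suspension of a linear Anosov map with $u$ unstable directions. Extend it to a field $X$ that contracts strongly toward it. The time-one map of $\hat X$ has a trapping region carrying an invariant, expanding, $u$-dimensional cone field. Both properties are $C^1$-open.

On the torus of Theorem 1, choose a time $t$ with $\Omega t\in2\pi\mathbb Z$ and $\kappa t$ close to one. For small $\delta$ and large $M$, the time-$t$ map is $C^1$-close to the time-one map of $\hat X$ and inherits both properties. ∎

## V. Discussion

Under bistability and one nondegeneracy condition, large sparse pseudorandom networks of identical QIF populations approximate every finite-dimensional flow in their phase lags. This holds for equivalent populations joined by equal, reciprocal, purely excitatory links. Classical first-order rate models on the same graphs have a Lyapunov function and cannot even oscillate.

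In this regime, the wiring and the parameters do not single out the collective dynamics. The initial condition decides which populations oscillate, and so selects a subgraph. Phase locking within that subgraph turns reciprocal links into effectively directed ones, which implement the target. The proof of Theorem 1 uses only the form (3) and (A1)–(A3), so it applies to other smooth bistable units as well.

The result has several limits. It concerns the macroscopic equations, not populations of finite size. The target is reproduced approximately and on a slow time scale, as a modulation of a fast rhythm. The active populations are a vanishing fraction of the network, and we give no estimate of $M_0$ or of the size of the basins. Proposition 1 verifies the assumptions for sufficiently large $V_{th}/\sqrt\Delta$, but not at the particular value $50$ used in Ref. [5]. At any given parameters, checking them requires only the planar equations of one population.
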